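# Sharp Bounds for Approximate Equilibria of Exchange Economies with Price-Dependent Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exchange economy of Hervés-Beloso and Patriche, information depends on prices, and an equilibrium plan need only lie in the adherence of the information constraint. We determine what is lost when this relaxation is removed or the signals are discontinuous. Consider economies with $m\ge 2$ states, finitely many agents and goods, strictly positive endowments, free disposal, and continuous concave monotone utilities vanishing at zero. We seek prices and an informationally feasible allocation giving each agent the fraction $1/\lambda$ of the utility he can afford. The infimum of the factors $\lambda$ that always suffice is $m$ for continuous signals, $2^{m-1}$ for arbitrary signals and expected utilities, and the $m$-th Bell number in general. The relaxation lowers the first constant to $1$ and leaves the other two unchanged. The lower bounds come from two-agent economies and persist under small changes of endowments and utilities.

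## 1. Introduction

Radner [13] brought differences of information into the model of Arrow and Debreu [3] by requiring each agent to consume the same bundle in states that he cannot tell apart. Once agents learn from prices, demand may jump where information changes. Kreps [12] showed that a rational expectations equilibrium may then fail to exist. Radner [14] and Allen [1] proved generic existence when prices are observed exactly and the state space is finite or of low dimension. Counterexamples with infinitely many states appear in [9] and [11]. Other authors recovered existence by modifying expectations or preferences [2], [4].

A different remedy comes from the theory of abstract economies, where an equilibrium action is often only required to lie in the adherence of the constraint map; see Tan and Yuan [15]. Hervés-Beloso and Patriche [10] reached conclusions of this form for w-upper semicontinuous maps. Their leading example is a two-period exchange economy whose agents learn from market signals that need not be fully revealing. At the price $p$, agent $i$ may deviate only within the set $I_i(p)$ of plans compatible with his information. His equilibrium plan, however, is taken from the larger set $\overline{I_i}(p)$, so it may use information that he does not have. They reduce this economy to an abstract economy, but do not say which signals guarantee an equilibrium.

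Two improvements suggest themselves: to remove the adherence, and to allow discontinuous signals. In this paper we determine exactly how much of the conclusion survives. We assume finitely many agents and goods, strictly positive endowments, free disposal, and continuous concave monotone utilities that vanish at zero. In a $\lambda$-equilibrium, each agent obtains at least $1/\lambda$ of the utility he can afford. For $m\ge2$ states, the table gives the infimum of those $\lambda\ge 1$ for which every economy of the class has a $\lambda$-equilibrium. Here $b_m$ is the Bell number, the number of partitions of an $m$-element set.

| Class of economies | Plans in $\overline{I_i}(p)$ | Plans in $I_i(p)$ |
|---|---|---|
| Continuous signals | $1$ | $m$ |
| Each $I_i$ has a closed graph | $m$ | $m$ |
| Arbitrary signals, expected utilities | $2^{m-1}$ | $2^{m-1}$ |
| Arbitrary signals | $b_m$ | $b_m$ |

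For ten states, the three nontrivial constants are $10$, $512$ and $115975$. The upper bounds do not depend on the numbers of agents and goods. The lower bounds hold on open sets of economies with the signals fixed, so no genericity argument in endowments and utilities can remove them. The last two lower bounds use at least exponentially many goods, which is unavoidable, and signals that depend on present prices as well as on the prices of the realized state. A loss linear in $m$ already occurs with one good and agents who merely fail to distinguish low prices.

Multiplicative approximation of utilities is a standard notion in the computation of equilibria [8]. Smoothing a discontinuous map and then moving to a nearby point is an idea of Cromme and Diener [6], applied to markets by Budish [5]. Their estimates depend on the size of the jumps, whereas ours depend only on which information structures are adjacent. The entry $1$ in the table is an instance of the approximation method of [15], and we include its proof for comparison. We know of no earlier nontrivial worst-case bounds for this model.

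Section 2 fixes the notation and gives two standard lemmas. Section 3 contains a market clearing theorem for demand that switches between regimes. The examples and the matching existence theorems are in Section 4, and Section 5 lists what remains open.

## 2. Preliminaries and Notation

Vectors in $\mathbb R^L$ are compared coordinatewise, and $e\gg0$ means that all coordinates are positive. We write $\Delta=\{p\in\mathbb R^L_+:\sum_jp_j=1\}$ and $\Delta^\circ=\{p\in\Delta:p\gg0\}$. The *adherence* $\overline F$ of a set-valued map $F$ is the map whose graph is the closure of the graph of $F$.

A *utility function* is a continuous, concave, nondecreasing function $u$ on a nonnegative orthant with $u(0)=0$. Thus $u(tx)\ge tu(x)$ for $0\le t\le1$.

For a partition $\Gamma$ of a finite set, $|\Gamma|$ is its number of cells and $\Gamma[s]$ is the cell containing $s$. It *refines* $\Gamma'$ if $\Gamma[s]\subseteq\Gamma'[s]$ for every $s$.

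The first lemma is a variant of the Gale–Nikaido–Debreu lemma [7] that keeps prices away from zero.

**Lemma 2.1** *Let $e\gg0$ and $0<\omega<\mu$. Put $\gamma=(1-\omega/\mu)/L$ and*
$$K=\{p\in\Delta:\ p_je_j\ge\gamma\,p\cdot e\ \text{ for all }j\}\subset\Delta^\circ .$$
*If $g:K\to\mathbb R^L_+$ is continuous and $p\cdot g(p)\le\omega\,p\cdot e$ on $K$, then $g(p)\le\mu e$ for some $p\in K$.*

*Proof* The map $p\mapsto(p_je_j/p\cdot e)_j$ is a homeomorphism of $K$ onto the simplex $\{w\in\Delta:w_j\ge\gamma\text{ for all }j\}$. The continuous map $\Phi$ given by
$$\Phi_j(p)=\frac{p_jg_j(p)}{\mu\,p\cdot e}+\frac1L\Big(1-\frac{p\cdot g(p)}{\mu\,p\cdot e}\Big)$$
takes $K$ into the same simplex. By Brouwer's theorem, the two maps agree at some $p$. Then $p_je_j\ge p_jg_j(p)/\mu$ for every $j$, and $p_j>0$. $\square$

**Lemma 2.2** *Let $u$ be a utility function, $e\gg0$, $C\subseteq\mathbb R^L_+$ a closed convex cone, and $0<\theta<1$. For $p\in\Delta^\circ$, put $v(p)=\max\{u(y):y\in C,\ p\cdot y\le p\cdot e\}$. There is a continuous $d:\Delta^\circ\to C$ with $p\cdot d(p)\le p\cdot e$ and $u(d(p))\ge\theta v(p)$ for all $p$.*

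*Proof* If $u$ vanishes on $C$, take $d=0$. Otherwise $v$ is positive, and it is continuous by the maximum theorem. The map
$$p\mapsto\{y\in C:\ p\cdot y<p\cdot e,\ u(y)>\theta v(p)\}$$
has nonempty convex values and open lower sections. On a paracompact space, such a map has a continuous selection [16]. $\square$

The following number will govern our estimates.

**Definition 2.1** Let $\rho$ be a map from $\Delta$ onto a finite set, whose elements we call *regimes*. Two distinct regimes *touch* if some price in one of them is a limit of prices in the other. The *order* of $\rho$ is the largest size of a set of pairwise touching regimes.

*Example 2.1* Let $f_1,\dots,f_k:\Delta\to\mathbb R$ be continuous, and let $\rho(p)=(\lceil f_1(p)\rceil,\dots,\lceil f_k(p)\rceil)$. If a price in regime $\alpha$ is a limit of prices in regime $\beta$, then $\beta-\alpha\in\{0,1\}^k$. Pairwise touching regimes therefore have distinct coordinate sums that differ by at most $k$. Hence the order is at most $k+1$, although $2^k$ regimes may meet at one price.

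## 3. A Market Clearing Theorem for Switching Demand

In the next theorem each agent has his own regime map. No regularity of these maps is assumed, and the bound involves only the largest individual order.

**Theorem 3.1** *For $i=1,\dots,n$, let $e^i\gg0$ and let $\rho_i$ be a regime map of order at most $\omega$. For each regime $\alpha$ of $\rho_i$, let $d_{i,\alpha}:\Delta^\circ\to\mathbb R^L_+$ be continuous, with $p\cdot d_{i,\alpha}(p)\le p\cdot e^i$. Put $e=\sum_ie^i$. Then for every $\lambda>\omega$ there is $p\in\Delta^\circ$ such that*
$$\sum_i d_{i,\rho_i(p)}(p)\le\lambda e .$$

*Proof* Fix $\mu\in(\omega,\lambda)$, and let $K$ be as in Lemma 2.1. By uniform continuity, there is $\delta>0$ such that
$$d_{i,\alpha}(p)\le d_{i,\alpha}(q)+(\lambda-\mu)e^i\tag{1}$$
for all $i,\alpha$ and all $p,q\in K$ with $\|p-q\|<\delta$.

Consider the finitely many profiles $a=(\rho_1(p),\dots,\rho_n(p))$ with $p\in K$, and let $S_a\subseteq K$ be the set of prices with profile $a$. Call $a$ and $b$ *apart* if, for some $i$, the regimes $a_i,b_i$ are distinct and do not touch. In that case, neither of $S_a,S_b$ meets the closure of the other. Define continuous functions on $K$ by
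$$\varphi_a(p)=\max\Big\{0,\ \min\big\{\delta,\ \min_{b\text{ apart from }a}\operatorname{dist}(p,S_b)\big\}-\operatorname{dist}(p,S_a)\Big\},$$
where an empty minimum is $+\infty$.

The function $\varphi_a$ is positive on $S_a$, so $\max_b\varphi_b>0$ on $K$. If $a$ and $b$ are apart, then $\varphi_a(p)>0$ implies $\operatorname{dist}(p,S_a)<\operatorname{dist}(p,S_b)$, and hence $\varphi_b(p)=0$. Put
$$w_{i,\alpha}(p)=\frac{\max\{\varphi_a(p):a_i=\alpha\}}{\max_b\varphi_b(p)},\qquad g(p)=\sum_i\sum_\alpha w_{i,\alpha}(p)\,d_{i,\alpha}(p),$$
where an empty maximum is $0$. The weights are continuous and lie in $[0,1]$. For fixed $i$ and $p$, the regimes of positive weight touch pairwise, so there are at most $\omega$ of them. Thus $p\cdot g(p)\le\omega\,p\cdot e$, and Lemma 2.1 gives $q\in K$ with $g(q)\le\mu e$.

Choose $a$ maximizing $\varphi_a(q)$. Then $w_{i,a_i}(q)=1$ for every $i$, so $\sum_id_{i,a_i}(q)\le\mu e$. Since $\varphi_a(q)>0$, there is $p\in S_a$ with $\|p-q\|<\delta$. By (1), this $p$ has the required property. $\square$

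*Example 3.1* Take one agent, $L=\omega$ and $e=(1,\dots,1)$. In regime $\alpha$ he spends all his wealth on commodity $\alpha$, and $\rho(p)$ is a cheapest commodity. At every $p\in\Delta^\circ$ he demands at least $\omega$ units of some commodity. Hence the constant is sharp. In Section 4.2 we obtain this behavior from a utility maximizer whose preferences are fixed and whose information varies.

## 4. Application to Economies with Asymmetric Information

### 4.1 The Model

We use the exchange economy of [10, Section 4.2], with preferences given by utility functions. The set of states is $\Omega=\{1,\dots,m\}$, where $m\ge2$. There are $l$ goods in the present and in each state, and hence $L=l(m+1)$ commodities. Plans and prices are written $x=(x_0,x_1,\dots,x_m)\in\mathbb R^L_+$ and $p=(p_0,p_1,\dots,p_m)\in\Delta$. For a partition $\Gamma$ of $\Omega$, let
$$M(\Gamma)=\{x\in\mathbb R^L_+:\ x_s=x_t\text{ whenever }t\in\Gamma[s]\}.$$

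**Definition 4.1** An *economy* consists of finitely many agents. Agent $i$ has a utility function $u_i$, an initial partition $\Pi_i^0$, an endowment $e^i\in M(\Pi^0_i)$ with $e^i\gg0$, and an *information rule* assigning to each $p\in\Delta$ a partition $\Pi_i(p)$ that refines $\Pi_i^0$.

We put $e=\sum_ie^i$ and
$$I_i(p)=M(\Pi_i(p)),\qquad B_i(p)=\{y\in\mathbb R^L_+:p\cdot y<p\cdot e^i\},$$
$$v_i(p)=\sup\{u_i(y):y\in I_i(p)\cap B_i(p)\}\in[0,+\infty].$$
Since $p\cdot e^i>0$, the set $\overline{B_i}(p)$ is the usual closed budget set. Replacing $B_i$ by $\overline{B_i}$ does not change $v_i$.

**Definition 4.2** Let $\lambda\ge1$. A pair $(x,p)$, with $x=(x^i)_i$ and $p\in\Delta$, is a *$\lambda$-equilibrium* if $\sum_ix^i\le e$ and, for every $i$,
$$x^i\in\overline{I_i}(p)\cap\overline{B_i}(p)\qquad\text{and}\qquad \lambda\,u_i(x^i)\ge v_i(p).$$
It is *informationally feasible* if $x^i\in I_i(p)$ for every $i$.

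A $1$-equilibrium is exactly an equilibrium in the sense of [10, Definition 4.5].

**Definition 4.3** A *signal* $\sigma_i$, defined on $\Delta\times\Omega$, generates the rule under which $s$ and $t$ share a cell if and only if $t\in\Pi_i^0[s]$ and $\sigma_i(p,s)=\sigma_i(p,t)$. The signal is *continuous* if it takes values in a Hausdorff space and is continuous in $p$. Agent $i$ has an *expected utility* if $u_i(x)=\sum_{s\in\Omega}u_{i,s}(x_0,x_s)$ for some utility functions $u_{i,s}$, into which the probabilities have been absorbed.

**Lemma 4.1** *Suppose that $p$ is a limit of prices $q$ with $\Pi_i(q)=\Gamma$. If the rule is generated by a continuous signal, then $\Gamma$ refines $\Pi_i(p)$. If $I_i$ has a closed graph, then $\Pi_i(p)$ refines $\Gamma$. In both cases the rule has order at most $m-|\Pi_i^0|+1$.*

*Proof* In the first case, an equality $\sigma_i(q,s)=\sigma_i(q,t)$ passes to the limit. In the second, $M(\Gamma)\subseteq M(\Pi_i(p))$. In either case, two touching partitions are comparable and so have different numbers of cells. These numbers lie between $|\Pi_i^0|$ and $m$. $\square$

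*Remark 4.1* Let $D$ be a compact box containing $0$, and consider the constraint $p\mapsto I_i(p)\cap\overline{B_i}(p)\cap D$. It has nonempty compact convex values, and it is upper semicontinuous if $I_i$ has a closed graph. For every rule, it is almost w-upper semicontinuous with respect to $D$ in the sense of [10, Definition 2.2], because a map into $D$ with a closed graph is upper semicontinuous. The examples below measure how little these properties yield without the remaining hypotheses of [10].

### 4.2 Examples of Economies without Approximate Equilibria

**Theorem 4.1** *Let $m\ge2$ and $\lambda\ge1$. There are two-agent economies with the following properties.*

1) *If $\lambda<m$: expected utilities, continuous signals, and no informationally feasible $\lambda$-equilibrium.*
2) *If $\lambda<m$: expected utilities, maps $I_i$ with closed graphs, and no $\lambda$-equilibrium.*
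3) *If $\lambda<2^{m-1}$: expected utilities and no $\lambda$-equilibrium.*
4) *If $\lambda<b_m$: no $\lambda$-equilibrium.*

*The utilities are homogeneous of degree one. Agent 2 is fully informed, and agent 1 has no initial information. In cases 1, 3 and 4, the signal of agent 1 in state $s$ is a function of $(p_0,p_s)$ alone.*

*Proof* Let $N$ be $m$, $m$, $2^{m-1}$ or $b_m$, according to the case. The construction has two parameters: a large $T>1$, and a small $\eta\in(0,1)$ chosen afterwards.

*Step 1: partitions.* We fix distinct partitions $\Gamma_1,\dots,\Gamma_N$.

In cases 1 and 2, let $\Gamma_k=\{\{1\},\dots,\{k-1\},\{k,\dots,m\}\}$. Put $A_1=\Omega$ and $A_k=\{k-1\}$ for $k\ge2$.

In case 3, take all partitions with at most two cells. Let $A_k$ be a smallest cell of $\Gamma_k$, and number the partitions so that $|A_1|\ge\dots\ge|A_N|$.

In these three cases $A_k\in\Gamma_k$, and
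$$\text{for }j<k,\text{ no cell of }\Gamma_j\text{ is contained in }A_k.\tag{2}$$
This is immediate in cases 1 and 2. In case 3, such a cell would have at least $|A_k|$ elements. It would thus equal $A_k$, which forces $\Gamma_j=\Gamma_k$.

In case 4, list all partitions by nondecreasing number of cells. For $j<k$, the partition $\Gamma_j$ does not refine $\Gamma_k$. Hence
$$\text{for }j<k,\text{ there are }s,t\text{ with }t\in\Gamma_j[s]\setminus\Gamma_k[s].\tag{3}$$

*Step 2: endowments and utilities.* Let $l=\max\{N,2^m-1\}$. Call the present goods $1,\dots,N$ *targets*. In the future, label $2^m-1$ of the goods by the nonempty sets $A\subseteq\Omega$. The commodity $(s,A)$, which is good $A$ in state $s$, is called *abundant* if $s\in A$. No other commodity is abundant.

Agent 1 owns one unit of each target and $\eta$ of every other commodity, so his endowment does not depend on the state. Agent 2 owns $1/\eta$ of each abundant commodity and $\eta$ of every other commodity.

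Let $u_2(x)$ be the sum of the non-abundant coordinates of $x$. Let $u_1=\sum_{k=1}^NT^kU_k$, where
$$U_k(x)=\frac1{|A_k|}\sum_{s\in\Omega}\min\{x_{0,k},\,x_{s,A_k}\}\quad\text{in cases 1–3},$$
$$U_k(x)=\min\Big\{x_{0,k},\ \min_{s\in\Omega}x_{s,\Gamma_k[s]}\Big\}\quad\text{in case 4}.$$
The supply of each target is $1+\eta$, and that of each non-abundant future commodity is $2\eta$. By (2) and (3), every $x\in M(\Gamma_j)$ with $x\le e$ therefore satisfies
$$U_r(x)\le1+2m\eta\ \text{ for all }r,\qquad U_r(x)\le2m\eta\ \text{ for }r>j.\tag{4}$$
Let $z^k$ consist of one unit of target $k$ and one unit of each commodity $(s,\Gamma_k[s])$, $s\in\Omega$. These $m$ future commodities are abundant. Moreover, $z^k\in M(\Gamma_k)$ and $U_k(z^k)=1$.

*Step 3: information.* Let $k_-(p)$ and $k_+(p)$ be the least and the greatest index of a cheapest target. For $q$ near $p$, every cheapest target at $q$ is also cheapest at $p$. Hence $k_+(q)\le k_+(p)$.

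Let $O$ be the open set of prices such that $p_{s,\{s\}}<p_{s,\{t\}}$ whenever $s\ne t$.

In case 1, let $\sigma_1(p,s)\in\mathbb R^m$ have $t$-th coordinate
$$\Big(\min_{k\le t}p_{0,k}-\min_{k\le m}p_{0,k}\Big)\cdot\max\Big\{0,\ \min_{r\ne t}p_{s,\{r\}}-p_{s,\{t\}}\Big\}.$$
This signal is continuous. For $p\in O$, it is a positive multiple of the $s$-th unit vector if $s<k_-(p)$, and it is zero otherwise. Thus $\Pi_1(p)=\Gamma_{k_-(p)}$ on $O$.

In case 2, put $\Pi_1(p)=\Gamma_{k_+(p)}$ on all of $\Delta$. Then $I_1(q)\subseteq I_1(p)$ for $q$ near $p$, so $I_1$ has a closed graph.

In cases 3 and 4, let $t$ be the least index minimizing $p_{s,\{t\}}$, and put $\sigma_1(p,s)=\Gamma_{k_+(p)}[t]$. Then $\Pi_1(p)=\Gamma_{k_+(p)}$ on $O$.

In cases 2–4, since the sets $M(\Gamma_j)$ are closed and finite in number,
$$\overline{I_1}(p)\subseteq\bigcup_{j\le k_+(p)}M(\Gamma_j)\qquad(p\in O).\tag{5}$$

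*Step 4: the estimate.* Suppose that $(x,p)$ is a $\lambda$-equilibrium, informationally feasible in case 1. We have $u_2(x^2)\le2L$, so $v_2(p)\le2NL$. Agent 2 can spend all his wealth on any non-abundant commodity $j$. Therefore
$$0<p\cdot e^2\le2NL\,p_j\qquad\text{for every non-abundant }j.\tag{6}$$
Put $\kappa=2NL\eta$, and take $\eta$ so small that $\kappa<1$. If $h$ is abundant and $j$ is not, then (6) gives $p_h\le\eta\,p\cdot e^2\le\kappa p_j$. In particular, $p\in O$.

Let $k=k_-(p)$ in case 1 and $k=k_+(p)$ otherwise. Then $\Pi_1(p)=\Gamma_k$. Since target $k$ is cheapest,
$$p\cdot z^k\le(1+m\kappa)\,p_{0,k},\qquad p\cdot e^1\ge Np_{0,k}>0.\tag{7}$$
Multiples of $z^k$ thus give $v_1(p)\ge T^kN/(1+m\kappa)$.

On the other hand, $x^1\in M(\Gamma_j)$ for some $j\le k$. This follows from informational feasibility in case 1 and from (5) in the other cases. By (4),
$$u_1(x^1)\le\sum_{r\le k}T^r+2m\eta\sum_{r\le N}T^r\le T^k\Big(\frac T{T-1}+2m\eta NT^N\Big).$$
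Consequently,
$$\frac N{1+m\kappa}\le\lambda\Big(\frac T{T-1}+2m\eta NT^N\Big).$$
Since $\lambda<N$, this fails when $T$ is large and then $\eta$ is small. $\square$

The next example needs neither many goods nor an elaborate signal.

**Theorem 4.2** *Let $k\ge1$ and $1\le\lambda<k+1$. There is a two-agent economy with one good, $2k$ states and the common signal*
$$\sigma(p,s)=\max\Big\{p_s,\ \frac1{k+1}\Big\}$$
*that has no informationally feasible $\lambda$-equilibrium. The initial partitions have $k$ and $2k$ cells.*

*Proof* Put $N=k+1$. Name the states $s_1,t_1,\dots,s_k,t_k$, and write $s_0$ for the present. Agent 1 has the initial cells $\{s_r,t_r\}$, owns one unit of every commodity, and has the utility
$$u_1(x)=\min\{x_{s_0},\,T^{-1}x_{t_1},\dots,T^{-k}x_{t_k}\},\qquad T>1.$$
Agent 2 is fully informed and has the utility $u_2(x)=x_{s_0}$. He owns $1/\eta$ in each state $t_r$ and $\eta$ of every other commodity, where $0<\eta\le 1/(2N^2)$.

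Let $(x,p)$ be an informationally feasible $\lambda$-equilibrium. The condition for agent 2 gives $p\cdot e^2\le\lambda(1+\eta)p_{s_0}\le2N$. Hence $\sum_rp_{t_r}\le2N\eta\le1/N$. Agent 1 therefore distinguishes $s_r$ from $t_r$ exactly when $p_{s_r}>1/N$.

Let $j$ be the largest index in $\{0,\dots,k\}$ with $p_{s_j}\le1/N$. It exists because prices sum to one. We have $x^1_{s_j}\le1+\eta$, and $x^1_{t_j}=x^1_{s_j}$ if $j\ge1$. Thus $u_1(x^1)\le(1+\eta)T^{-j}$.

Define $z$ by $z_{t_r}=T^r$ for all $r$, $z_{s_r}=T^r$ for $0\le r\le j$, and $z_{s_r}=0$ for $r>j$. Then $z\in I_1(p)$, $u_1(z)=1$, and
$$p\cdot z\le T^j\big(1/N+1/T+2N\eta T^k\big).$$
Since $p\cdot e^1=1$, the condition for agent 1 gives
$$1\le\lambda(1+\eta)\big(1/N+1/T+2N\eta T^k\big).$$
This fails when $T$ is large and then $\eta$ is small. $\square$

*Remark 4.2* The same proof works if the signal only says whether $p_s>1/N$. It also works for the rule that separates $s_r$ from $t_r$ exactly when $\lceil p_{s_r}-1/N\rceil=1$. This rule is determined by $k$ rounded numbers.

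We now show that the examples are stable.

**Proposition 4.1** *The economies in Theorems 4.1 and 4.2 can be chosen so that, for some $R,\varepsilon>0$, the stated nonexistence holds in every economy with the same information rules whose data satisfy*
$$(1+\varepsilon)^{-1}e^i\le\tilde e^i\le(1+\varepsilon)e^i,\qquad|\tilde u_i-u_i|\le\varepsilon\ \text{ on }[0,R]^L\qquad(i=1,2).$$

*Proof* Take the example constructed for some $\lambda'\in(\lambda,N)$. Each $u_i$ is a finite sum of minima of positive multiples of coordinates. Let $a>0$ be the least of these multipliers, and let $y^R$ have the coordinates $\min\{y_j,R\}$. Then
$$u_i(y^R)\ge\min\{u_i(y),aR\}.$$
Fix $R$ such that $2e\in[0,R]^L$ and $aR>2(\lambda u_i(2e)+\lambda+1)$ for $i=1,2$. Let $\varepsilon\le1$.

Suppose that $(x,p)$ is a $\lambda$-equilibrium of a perturbed economy. The symbols $B_i$ and $v_i$ will refer to the original economy. For $y\in I_i(p)\cap B_i(p)$, the plan $y^R/(1+\varepsilon)$ belongs to $I_i(p)$ and to the perturbed budget set. Hence
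$$\min\{u_i(y),aR\}\le(1+\varepsilon)\big(\lambda u_i(x^i)+(\lambda+1)\varepsilon\big)<aR .$$
With $\hat x=x/(1+\varepsilon)$, we obtain
$$v_i(p)\le(1+\varepsilon)^2\lambda\,u_i(\hat x^i)+2(\lambda+1)\varepsilon .$$
Since $v_i(p)\ge u_i(e^i)>0$, this implies $v_i(p)\le\lambda'u_i(\hat x^i)$ for all sufficiently small $\varepsilon$, uniformly in $(x,p)$.

The allocation $\hat x$ meets the original resource and budget constraints, and both $I_i(p)$ and $\overline{I_i}(p)$ are cones. So $(\hat x,p)$ is a $\lambda'$-equilibrium of the original economy, informationally feasible if $(x,p)$ is. The result follows. $\square$

### 4.3 The Existence of Exact and Approximate Equilibria

For $p\in\Delta^\circ$, let $v_{i,\Gamma}(p)$ be the maximum of $u_i$ on $M(\Gamma)\cap\overline{B_i}(p)$. Given $\theta\in(0,1)$, let $d_{i,\Gamma}$ be a map provided by Lemma 2.2 for $u_i$, $e^i$ and $C=M(\Gamma)$.

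With continuous signals, the relaxed equilibrium of [10] always exists.

**Theorem 4.3** *If every information rule is generated by a continuous signal, then the economy has a $1$-equilibrium.*

*Proof* Fix an integer $\nu\ge2$, and take $\theta=1-1/\nu$. By Lemma 4.1, each $q\in\Delta$ is the center of an open ball of radius less than $1/\nu$ on which $\Pi_i(\cdot)$ refines $\Pi_i(q)$ for all $i$. Take a finite subcover and a subordinate partition of unity $(\psi_q)$. For $p\in\Delta^\circ$, put
$$g^i(p)=\sum_q\psi_q(p)\,d_{i,\Pi_i(q)}(p)\ \in\ I_i(p)\cap\overline{B_i}(p).$$
Lemma 2.1 gives $p^\nu$ such that the plans $x^{i,\nu}=g^i(p^\nu)$ satisfy $\sum_ix^{i,\nu}\le(1+1/\nu)e$.

Pass to a subsequence along which $p^\nu\to p$ and $x^{i,\nu}\to x^i$. Then $\sum_ix^i\le e$ and $x^i\in\overline{I_i}(p)\cap\overline{B_i}(p)$.

Let $y\in I_i(p)\cap B_i(p)$. For large $\nu$ we have $y\in B_i(p^\nu)$. Moreover, every center $q$ with $\psi_q(p^\nu)>0$ is then so close to $p$ that $\Pi_i(q)$ refines $\Pi_i(p)$, whence $y\in M(\Pi_i(q))$. By concavity, $u_i(x^{i,\nu})\ge(1-1/\nu)u_i(y)$. In the limit, $u_i(x^i)\ge u_i(y)$. $\square$

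The following bounds match the examples of Section 4.2.

**Theorem 4.4** *An economy has an informationally feasible $\lambda$-equilibrium in each of the following cases:*

1) *each agent has a continuous signal or a map $I_i$ with a closed graph, and $\lambda>1+\max_i(m-|\Pi_i^0|)$, which holds in particular if $\lambda>m$;*
2) *each $\Pi_i(p)$ is determined by $\lceil f_{i,1}(p)\rceil,\dots,\lceil f_{i,k}(p)\rceil$ for some continuous $f_{i,r}:\Delta\to\mathbb R$, and $\lambda>k+1$;*
3) *all agents have expected utilities, and $\lambda>2^{m-1}$;*
4) *$\lambda>b_m$.*

*Proof* Let $\omega\ge1$ be the number that $\lambda$ is required to exceed. Fix $\mu\in(\omega,\lambda)$, and take $\theta=\mu/\lambda$.

In cases 1, 2 and 4, each $\Pi_i$ is a function of a regime map of order at most $\omega$. This follows, respectively, from Lemma 4.1, from Example 2.1, and from counting partitions. Theorem 3.1 gives $p\in\Delta^\circ$ with $\sum_id_{i,\Pi_i(p)}(p)\le\mu e$. The plans $x^i=d_{i,\Pi_i(p)}(p)/\mu$ lie in $I_i(p)\cap\overline{B_i}(p)$ and have sum at most $e$. Finally, $u_i(x^i)\ge\theta v_i(p)/\mu=v_i(p)/\lambda$.

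In case 3, let $\mathcal G$ be the set of the $2^{m-1}$ partitions with at most two cells. Lemma 2.1 gives $p\in\Delta^\circ$ with
$$\sum_i\sum_{\Gamma\in\mathcal G}d_{i,\Gamma}(p)\le\mu e.\tag{8}$$
If $|\Pi_i(p)|\le2$, let $\mathcal G_i=\{\Pi_i(p)\}$. Otherwise let $\mathcal G_i$ consist of the partitions $\{C,\Omega\setminus C\}$ with $C\in\Pi_i(p)$, which are distinct. We claim that
$$v_i(p)\le\sum_{\Gamma\in\mathcal G_i}v_{i,\Gamma}(p).\tag{9}$$
Only the second situation needs an argument. Given $y\in I_i(p)\cap B_i(p)$ and a cell $C$, let $y^C$ agree with $y$ in the present and on $C$, and vanish elsewhere. It is affordable and belongs to $M(\{C,\Omega\setminus C\})$. Since the functions $u_{i,s}$ are nonnegative, $u_i(y)\le\sum_Cu_i(y^C)$. This proves (9).

Put $x^i=\mu^{-1}\sum_{\Gamma\in\mathcal G_i}d_{i,\Gamma}(p)$. By (8), $\sum_ix^i\le e$. Since $|\mathcal G_i|<\mu$, the plan $x^i$ is a convex combination of $0$ and the plans $d_{i,\Gamma}(p)$, $\Gamma\in\mathcal G_i$. All of these lie in $I_i(p)\cap\overline{B_i}(p)$, and so does $x^i$. By concavity and (9), $u_i(x^i)\ge\theta v_i(p)/\mu=v_i(p)/\lambda$. $\square$

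Combining Theorems 4.1–4.4 with Remark 4.2 gives the announced result.

**Corollary 4.1** *For economies as in Definition 4.1, the infima of the factors $\lambda$ that always suffice are those in the table of Section 1. For every $k\ge1$, the bound $k+1$ cannot be lowered in case 1 of Theorem 4.4 with $\max_i(m-|\Pi_i^0|)=k$, or in case 2, even among economies with one good and $2k$ states.*

One may also insist on exact optimization and measure the resulting shortage. This measure does not depend on the choice of utility representations. If all utilities are strictly concave, let $d^i(p)$ be the best plan in $I_i(p)\cap\overline{B_i}(p)$, and define the *shortage factor* of the economy as
$$\inf_{p\in\Delta^\circ}\ \max_j\ \frac{\sum_id^i_j(p)}{e_j}.$$
For this measure, expected utility brings no gain.

**Theorem 4.5** *Among economies with $m\ge2$ states and strictly concave utilities, the supremum of the shortage factor is $m$ for continuous signals, $m$ for maps $I_i$ with closed graphs, and $b_m$ for arbitrary rules. All three values are unchanged if the agents are required to have expected utilities.*

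*Proof* For a fixed partition, the best plan is continuous on $\Delta^\circ$. The upper bounds therefore follow from Theorem 3.1 and Lemma 4.1.

Put $f(x)=\sum_jx_j/(1+x_j)$. Adding a positive multiple of $f$ makes a utility strictly concave and preserves the expected utility form. If $\sum_id^i(p)\le\lambda e$ with $\lambda\ge1$, then the plans $d^i(p)/\lambda$ form an informationally feasible $\lambda$-equilibrium. Thus Theorem 4.1 and Proposition 4.1 give the two lower bounds $m$, with expected utilities.

It remains to reach $N=b_m$ with expected utilities. Fix $1\le\lambda<N$. Keep the data of case 4 of Theorem 4.1, but replace $u_1$ by
$$u_1(x)=\sum_{r=1}^Nc_r\sum_{s\in\Omega}\min\{x_{0,r},\,x_{s,\Gamma_r[s]}\},\qquad c_r=1+\frac r{mN}.$$
Give agent $i$ the utility $u_i+\eta f$. Since $0\le f\le L$, the plan $d^i(p)$ is optimal for $u_i$ up to an error of $\eta L$.

Suppose that $d^1(p)+d^2(p)\le\lambda e$ for some $p\in\Delta^\circ$. For every non-abundant $j$, we have $p\cdot e^2/p_j\le2\lambda L+\eta L$. Hence (6) holds when $\eta$ is small. As before, $\Pi_1(p)=\Gamma_k$ with $k=k_+(p)$, and (7) holds.

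Put $x=d^1(p)$ and $w=p\cdot e^1/p_{0,k}\ge N$. Comparison with a multiple of $z^k$ gives
$$u_1(x)\ge mc_kw(1-m\kappa)-\eta L.\tag{10}$$
For $r<k$, we have $mc_r\le mc_k-1/N$. For $r>k$, property (3) shows that one of the $m$ minima in the $r$-th term is at most $2N\eta$, and $(m-1)c_r<m\le mc_k-1/N$. Finally, $\sum_{r\le N}x_{0,r}\le w$, because target $k$ is cheapest. Using $c_r\le2$, we obtain
$$u_1(x)\le(mc_k-1/N)\,w+x_{0,k}/N+4N^2\eta.\tag{11}$$
Together, (10) and (11) yield
$$x_{0,k}\ge w(1-2Nm^2\kappa)-N\eta(4N^2+L).$$
Since $w\ge N$, this contradicts $x_{0,k}\le\lambda(1+\eta)$ when $\eta$ is small, uniformly in $p$. The shortage factor is therefore at least $\lambda$. $\square$

## 5. Concluding Remarks

With continuous signals, the adherence in the equilibrium notion of [10] is worth exactly a factor $m$ in the worst case. With closed graphs or arbitrary rules, it does not improve the worst-case constant at all.

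Many goods are necessary for the two largest lower bounds. At prices proportional to $(1/e_j)_j$, affordable plans have sum at most $Le$, so an informationally feasible $L$-equilibrium always exists. Complicated signals are necessary too: if each agent observes $r$ rounded continuous statistics in each state, case 2 of Theorem 4.4 gives the bound $rm+1$.

Two questions remain open. We have not decided whether the constants $m$, $2^{m-1}$ and $b_m$ can themselves be taken as $\lambda$. Nor have we determined the worst case for signals that depend only on $p_s$, and not on $p_0$. For even $m$, our results place it between $m/2+1$ and $b_m$.
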